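# A feasible interior-point algorithm for $P_*(\kappa)$-LCP with an iteration bound sublinear in $\log(1/\epsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic interior-point algorithm for the $P_*(\kappa)$ linear complementarity problem whose iteration count grows more slowly than any power of $\log(1/\epsilon)$. Suppose that $\kappa$ and a strictly feasible pair $(x^0,s^0)$ near the central path are given, and let $L$ be of order $\log(n(x^0)^Ts^0/\epsilon)$. For every $\gamma\in(0,1]$, the algorithm reaches duality gap $\epsilon$ within
$$O\big(n^{3/2}\sqrt{1+\kappa}\,\log(n(1+\kappa))\big)+n^{O(\log(2/\gamma))}L^{\gamma}$$
iterations. The second term may also be replaced by $(2+\log L)^{O(\log n)}$. Each iteration solves one linear system of order $O(n)$ in exact real arithmetic. The exponent of $n$ is large, and the bound improves on the earlier ones, which are linear in $L$, when $L$ exceeds a fixed power of $n$ times $\log(2+\kappa)$. To our knowledge it is new even for linear optimization.

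**Keywords:** interior-point methods, $P_*(\kappa)$-linear complementarity problem, full-Newton step, recursive rescaling, iteration complexity

---

## 1. Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$, with $n\ge2$. The linear complementarity problem (LCP) asks for vectors $x,s\in R^n$ with
$$s=Mx+q,\qquad xs=0,\qquad (x,s)\ge0. \tag{1}$$
Products, quotients, roots and inequalities of vectors are componentwise, $e$ is the all-one vector, and $\log$ has base 2. For $\kappa\ge0$ put $K:=1+4\kappa$. We assume that $M$ is a $P_*(\kappa)$-matrix, that is,
$$\sum_i\big(-x_i(Mx)_i\big)_+\le K\sum_i\big(x_i(Mx)_i\big)_+\qquad\text{for all }x\in R^n, \tag{2}$$
where $\alpha_+=\max\{\alpha,0\}$. The case $\kappa=0$ is the monotone LCP, which includes linear optimization (LO).

Kojima et al. [10] introduced this class and gave an interior-point method (IPM) that halves the duality gap in $O((1+\kappa)\sqrt n)$ iterations. Wang et al. [19] obtained the same rate for the full-Newton step method of Roos et al. [17]. Using Darvay's technique [5], Kheirfam and Haghighi [9] found another full-Newton direction and proved the bound
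$$O\Big((4+7\kappa)\sqrt n\,\log\frac{(x^0)^Ts^0}{\epsilon}\Big).$$
E.-Nagy and Végh [7] showed that $\kappa$ can be replaced by its best value under row scaling, at the price of larger polynomial factors. Recently, Ma, Végh and Vladu [12] lowered the number of iterations per halving to $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$.

All these bounds are linear in $\log(1/\epsilon)$. Quadratic convergence, as in Miao [14], starts only below a threshold that depends on the instance. For LO, the known bounds that do not involve $\epsilon$ either depend on a condition number of the data, as in Vavasis and Ye [18], or are exponential [3] or subexponential [13] in the dimension. Allamigeon et al. [2] showed that methods which follow the central path can need exponentially many iterations.

This raises the question whether the dependence on $\log(1/\epsilon)$ can be made sublinear while the dependence on $n$ and $\kappa$ stays polynomial. We show that it can. Given $\kappa$, any strictly feasible pair $(x^0,s^0)$ and $0<\epsilon<(x^0)^Ts^0$, put
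$$L:=\log\frac{(x^0)^Ts^0}{\epsilon}+\log\frac{(x^0)^Ts^0}{\min_i x^0_is^0_i}. \tag{3}$$
For the starting points allowed in [9], the second summand is at most $\log(3n)$. In exact real arithmetic, our algorithm needs at most
$$O\big(n^{3/2}\sqrt{1+\kappa}\,\log(n(1+\kappa))\big)+\Big(2+\frac{\log L}{\log n}\Big)^{O(\log n)} \tag{4}$$
iterations, where all hidden constants are absolute. The second term is at most $n^{O(\log(2/\gamma))}L^\gamma$ for every $\gamma\in(0,1]$. It stays quasi-polynomial in $n$ even when exponentially many digits are required. The bound (4) is smaller than those of [9, 12] once $L$ exceeds a sufficiently large fixed power of $n$ times $\log(2+\kappa)$. For smaller $L$, one of our subroutines can be used alone, with $O(\sqrt{n(1+\kappa)}\,L)$ iterations.

The method draws on several earlier ideas. Its core is a recursion of the kind that Parys [16] introduced for parity games. Quasi-polynomial algorithms for mean-payoff and stochastic games were announced in 2026 by OpenAI [15] and by Soleymani and Farina (see [12, Sect. 1.2]). The pattern we use, with two mass vectors, two passes and a reweighting, follows [15] as we recall it. We stop each pass after a constant number of calls, with an effect similar to the refinement of [16] by Lehtinen et al. [11]. We claim no priority for the recursion as a combinatorial device, and we prove everything we need about it. Our contribution is to run it on linear subspaces, with short IPM runs at the leaves, and to reduce $P_*(\kappa)$-LCP to it. A transfer in the opposite direction, from LO to games, appears in [1].

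We also use coordinate rescaling in the manner of Chubanov [4], target following [8], the Tapia indicator [6], and a count of irreversible events in the spirit of [18]. A square-root dependence on $\kappa$ was first obtained in [12], by an argument different from the one used here.

Sect. 2 describes the search directions, the recursion and the algorithm. Sect. 3 contains the analysis and the iteration bound. Sect. 4 closes with some remarks.

## 2. A feasible IPM with recursive rescaling

We first fix notation and describe the two routines that take Newton-type steps. We then build the recursion and the main algorithm on them. An *iteration* is one step of either routine, and it solves one linear system of order $O(n)$.

### 2.1. Central path

Write $y=(x,s)\in R^{2n}$. Let $\mathcal F=\{y\ge0:s=Mx+q\}$, and let $\mathcal F^0$ be the set of positive points of $\mathcal F$. For $k\in\{1,\dots,2n\}$, let $\bar k$ be the complementary index, so that $y_ky_{\bar k}$ is one of the products $x_is_i$. The gap, the least product and, on $\mathcal F^0$, the *spread* are
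$$g(y)=x^Ts,\qquad \ell(y)=\min_ix_is_i,\qquad \sigma(y)=g(y)/\ell(y)\ge n.$$

We assume $\mathcal F^0\neq\emptyset$. By [10], problem (1) then has a solution, and for each $\mu>0$ there is a point of $\mathcal F^0$ with $xs=\mu e$. These points form the central path. A positive row scaling turns $M$ into a $P_*(\kappa')$-matrix for some $\kappa'$. Applying the last fact to the scaled problem, we see that
$$\text{for every } w>0 \text{ there is } y\in\mathcal F^0 \text{ with } xs=w. \tag{5}$$

We use the constants
$$m=2n+1,\qquad t_0=\lceil\log m\rceil,\qquad \Theta=2^{21t_0},\qquad R=16nK\Theta^2,$$
so that $\log R=O(\log(nK))$. The numbers $t_0,2t_0,4t_0,\dots$ are called *scales*. Every scale $t$ satisfies $2^t\ge m\ge5$.

### 2.2. Search directions

**The routine CENTER$(V,t)$.** The input is a linear subspace $V$ of $m$-dimensional space and a scale $t$. The routine maintains positive vectors $\xi\in e+V$ and $\zeta\in e+V^\perp$, starting from $\xi=\zeta=e$ and $\mu=1$. While $\mu<2^{20t}$, it sets $\mu:=\min\{(1+\frac1{4\sqrt m})\mu,\,2^{20t}\}$ and takes the full step defined by
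$$\Delta\xi\in V,\qquad\Delta\zeta\in V^\perp,\qquad \zeta\Delta\xi+\xi\Delta\zeta=\sqrt{\xi\zeta/\mu}\;(\mu e-\xi\zeta).$$
It returns $(\xi,\zeta)$. This is the direction of [9], used with increasing $\mu$.

**The routine FOLLOW$(y,\bar g)$.** The input is $y\in\mathcal F^0$ and a desired gap $0<\bar g\le g(y)$. The routine maintains a target $\omega>0$ such that $r:=\sqrt{xs}/\omega$ lies in $(1,3)^n$. Initially $\omega=\sqrt{xs}/2$. Put
$$f_i=\frac{r_i}{3-r_i}-\frac{r_i}{r_i-1},\qquad G=\omega_{\min}\Big\|\frac f\omega\Big\|,$$
$$\rho_i=\min\{r_i-1,\,3-r_i\},\qquad\rho_i'=\min\{r_i-1,\,1\}.$$
For a direction $h=(\Delta x,\Delta s)$ with $\Delta s=M\Delta x$, define
$$\pi=\frac12\Big(\frac{\Delta x}x+\frac{\Delta s}s\Big),\quad \nu=\frac12\Big(\frac{\Delta x}x-\frac{\Delta s}s\Big),\quad \|h\|_r^2=\sum_i\Big(\frac{\pi_i^2}{\rho_i^2}+\frac{\nu_i^2}{\rho_i'}\Big).$$
With $\theta=1/(30\sqrt{nK})$, the routine repeatedly applies one of three rules.

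- If $G\ge\sqrt K$, set $y:=y+h$, where $h$ minimizes $f^T\pi$ subject to $\|h\|_r\le1/500$. This takes one linear system.
- If $G<\sqrt K$ and $\omega_{\min}<\omega_{\max}$, raise every component of $\omega$ that lies below $\min\{(1+\theta)\omega_{\min},\omega_{\max}\}$ to this value.
- If $G<\sqrt K$ and $\omega_{\min}=\omega_{\max}$, set $\omega:=(1-\theta)\omega$.

It returns $y$ as soon as $\omega_{\min}=\omega_{\max}$ and $9n\omega_{\min}^2\le\bar g$.

### 2.3. Recursive rescaling

CENTER takes $O(\sqrt m\,t)$ iterations, so we use it only for $t\le16t_0$. Larger scales are handled by recursion.

For a nonzero vector $u$ with $m$ components and $t\ge0$, let
$$T_t(u)=\{i:|u_i|\ge2^{-t}\|u\|_\infty\}.$$
Given a vector of *masses* $a>0$, write $a(I)=\sum_{i\in I}a_i$. We call $u$ a *$(t,a)$-witness* if
$$u_i>0\ \text{ for all } i\in T_{16t}(u),\qquad\text{and}\qquad a(T_{16t}(u))\le1.$$
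A set $B\subseteq\{1,\dots,m\}$ is *correct for $(V,t,a,b)$* if

- $T_t(u)\subseteq B$ for every $(t,a)$-witness $u\in V$, and
- $T_t(v)\cap B=\emptyset$ for every $(t,b)$-witness $v\in V^\perp$.

Thus $B$ separates the large components of almost nonnegative vectors of $V$ from those of $V^\perp$. Larger masses leave fewer witnesses and make the task easier. We measure this by
$$\Phi(I)=\sum_{i\in I}\frac1{a_ib_i},\qquad\Phi=\Phi(\{1,\dots,m\}).$$
For $d>0$ let $dV=\{du:u\in V\}$, so that $(dV)^\perp=d^{-1}V^\perp$. The following two routines compute a correct set.

> **PASS**$(V,t,a,b)$
>
> 1. Set $d:=e$ and $t':=t/32$.
> 2. Set $Q:=\emptyset$ and perform a *block* of 96 rounds. In each round, compute $B:=\mathrm{LABEL}(dV,t',\frac87a,b)$. Then, for each $i\in B$ with $d_i>2^{-3t}$, set $d_i:=2^{-t'}d_i$ and add $i$ to $Q$.
> 3. If $\Phi(Q)>\Phi/32$, go to step 2. Otherwise return $(d,Q)$.

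> **LABEL**$(V,t,a,b)$
>
> 1. If $\Phi<1$, return $\{i:a_i\le1\}$.
> 2. If $t\le16t_0$, compute $(\xi,\zeta):=\mathrm{CENTER}(V,t)$ and return $\{i:\xi_i>\zeta_i\}$.
> 3. Compute $(d,Q):=\mathrm{PASS}(V,t,a,b)$ and then $(d',Q'):=\mathrm{PASS}((dV)^\perp,t,b,a)$.
> 4. Compute $B:=\mathrm{LABEL}((d/d')V,t/2,a,b)$.
> 5. Let $a'$ equal $a/2$ on $B\cup Q$ and $4a$ elsewhere. Let $b'$ equal $b/2$ on $B^c\cup Q'$ and $4b$ elsewhere. Compute $B':=\mathrm{LABEL}(V,t,a',b')$.
> 6. With $E=\{i:d_i<2^{-t}\}$ and $E'=\{i:d_i'/d_i<2^{-t}\}$, return $(B'\cup E)\setminus E'$.

The next routine turns correct sets into feasible points. It takes $y\in\mathcal F^0$ and a vector $z>0$ of upper bounds, and it works with the subspace
$$V_0=\{(x,s,\tau):s=Mx+\tau q\}.$$

> **BOX**$(y,z)$
>
> 1. Set $c:=(z,1)$. Let $t$ be the least scale with $2^{-t}y\le z\le2^ty$.
> 2. Compute $B:=\mathrm{LABEL}(c^{-1}V_0,t,e/m,e/m)$. If $B^c\ne\emptyset$, set $c_i:=2^{-t}c_i$ for all $i\in B^c$ and repeat this step.
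> 3. If $t>t_0$, set $t:=t/2$ and go to step 2.
> 4. Compute $(\xi,\zeta):=\mathrm{CENTER}(c^{-1}V_0,t_0)$ and $(\tilde y,\tau):=c(\xi-e)/\|\xi-e\|_\infty$.
> 5. If $\tau<1/\Theta$, report *failure*. Otherwise return $\tilde y/\tau$.

### 2.4. Generic feasible interior-point algorithm

To lower the spread of a point we use
$$\mathrm{BALANCE}(y):=\mathrm{BOX}(y,z),\qquad z_k=2\Big(y_k+\frac{\sqrt{g(y)\ell(y)}}{y_{\bar k}}\Big).$$

The routine $\mathrm{REDUCE}_j$ divides the gap by at least $R^{2^j}$. Each level $j\ge1$ has a set $U_j$ that contains exactly one index of every pair $\{k,\bar k\}$. It is a guess of the variables that will stay large. Initially $U_j=\{1,\dots,n\}$, and the set is kept from one call to the next.

> **REDUCE**$_j(y)$
>
> 1. If $j=0$, return $\mathrm{FOLLOW}(y,g(y)/R)$.
> 2. Put $\eta=R^{-4\cdot2^j}$. Let $z_k=4Kg(y)/y_{\bar k}$ for $k\in U_j$, and $z_k=\eta y_k$ for $k\notin U_j$.
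> 3. If $\mathrm{BOX}(y,z)$ returns a point, apply BALANCE to it $j+3$ times and return the result.
> 4. Otherwise apply $\mathrm{REDUCE}_{j-1}$ 45 times in succession, starting from $y$, and call the result $y^+$. Rebuild $U_j$ by taking from each pair the index with the larger ratio $y_k^+/y_k$, breaking ties arbitrarily. Return $y^+$.

> **Generic feasible IPM for $P_*(\kappa)$-LCP**
>
> **Input:** the parameter $\kappa$; a point $y^0\in\mathcal F^0$; an accuracy $0<\epsilon<g(y^0)$.
>
> 1. Set $y:=y^0$. While $\sigma(y)>R^5$, set $y:=\mathrm{BALANCE}(y)$.
> 2. Let $J\ge0$ be the least integer with $R^{2^J}\ge g(y)/\epsilon$.
> 3. Return $\mathrm{REDUCE}_J(y)$.

## 3. Analysis of the algorithm

The first lemma describes the output of CENTER.

**Lemma 1.** *CENTER$(V,t)$ takes $O(\sqrt m\,t)$ full-Newton steps, and its output has the following properties.*

(a) *The set $\{i:\xi_i>\zeta_i\}$ is correct for $(V,t,a,b)$, whatever the masses.*

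(b) *If some $u\in V$ satisfies $2^{-17t}e\le u\le e$, then $\xi-e\ge2^{-21t}\|\xi-e\|_\infty\,e>0$.*

**Proof.** For a suitable index set $I$ and matrix $A$ we have $V=\{u:u_{I^c}=Au_I\}$ and $V^\perp=\{v:v_I=-A^Tv_{I^c}\}$. Hence $(\zeta_I,\xi_{I^c})$ is an affine function of $(\xi_I,\zeta_{I^c})$ with a skew-symmetric matrix, and the routine works on a $P_*(0)$-LCP. For such a problem, Lemmas 2 and 3 of [9] state that if $\delta=\|e-\xi\zeta/\mu\|<1$, then the full step is strictly feasible and the new value of $\delta$ is at most $\delta^2$.

An update of $\mu$ raises $\delta$ by at most $1/4$. By induction, $\delta\le1/4$ after every step. The number of steps is $O(\sqrt m\,t)$. At the end $\mu=2^{20t}$ and $\frac12\mu e\le\xi\zeta\le\frac32\mu e$. Since $(\xi-e)^T(\zeta-e)=0$,
$$e^T\xi+e^T\zeta=\xi^T\zeta+m\le3m\mu.$$

(a) Let $u\in V$ be a witness with $\|u\|_\infty=1$. Then $u\ge-2^{-16t}e$ and $u^T\zeta=u^Te\le m$. For $i\in T_t(u)$ we get
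$$2^{-t}\zeta_i\le u_i\zeta_i\le m+2^{-16t}\cdot3m\mu\le4m2^{4t}.$$
So $\zeta_i\le2^{7t}$ and $\xi_i\ge2^{13t}/2>\zeta_i$. Witnesses in $V^\perp$ are treated symmetrically.

(b) From $u^T\zeta\le m$ we get $\zeta_i\le2^{18t}$ for all $i$. Therefore $\xi_i\ge2^{2t}/2$ and $\xi_i-1\ge2^{2t}/4$. Also $\|\xi-e\|_\infty\le3m\mu\le3\cdot2^{21t}$. The claim follows because $12\le2^{2t}$. □

The next lemma bounds the cost of FOLLOW. This is the only place where a power of $K$ enters the iteration count.

**Lemma 2.** *FOLLOW$(y,\bar g)$ returns a point of $\mathcal F^0$ with gap at most $\bar g$ and spread at most $9n$. It takes $O\big(\sqrt{nK}\log(\sigma(y)g(y)/\bar g)\big)$ iterations.*

**Proof.** Let $\Psi=-\sum_i\ln((r_i-1)(3-r_i))$. It is nonnegative, and it is zero at the start. Since $|f_i|\ge1/\rho_i-1/(2-\rho_i)$, we have
$$1/\rho_i\le1+|f_i|. \tag{6}$$

*A local estimate.* Take any vectors $\pi,\nu$, put $\vartheta_i=(\pi_i^2/\rho_i^2+\nu_i^2/\rho_i')^{1/2}$, and assume $\|\vartheta\|\le1/10$. The vector $r^+=r\sqrt{(e+\pi)^2-\nu^2}$ satisfies $r\pi-4\nu^2\le r^+-r\le r\pi$. Hence
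$$\frac{r_i^+-1}{r_i-1}\ge1+\frac{r_i\pi_i-4\nu_i^2}{r_i-1},\qquad\frac{3-r_i^+}{3-r_i}\ge1-\frac{r_i\pi_i}{3-r_i}.$$
The fractions on the right have absolute values at most $3.4\vartheta_i$ and $3\vartheta_i$. So $r^+\in(1,3)^n$. Using $-\ln(1+\alpha)\le-\alpha+\alpha^2$ for $|\alpha|\le1/2$, we obtain
$$\Psi^+\le\Psi+f^T\pi+25\|\vartheta\|^2. \tag{7}$$

*Target updates.* Here $G<\sqrt K$ and $\|\omega^+-\omega\|\le\omega_{\min}/(30\sqrt K)$. The new $r$ is given by $\nu=0$ and $\pi=\omega/\omega^+-e$. We have $\|\pi\|\le1/29$, and the Cauchy–Schwarz inequality gives $\sum_i|f_i\pi_i|\le1/29$. By (6), $\|\vartheta\|\le2/29$. So (7) applies and $\Psi^+\le\Psi+1$.

*Steps.* Here $G\ge\sqrt K\ge1$. We exhibit a good direction. Let $I=\{i:r_i\le3/2\}$ and $\beta=-\omega_{\min}^2f/\omega^2$. Put $\chi_i=\frac12\sqrt{\rho_i}$ for $i\in I$ and $\chi_i=0$ otherwise.

For $\varsigma\in[-1,1]^n$, the linear system $\pi=\beta+\chi\varsigma\nu$ has a unique solution $h$. Indeed, a solution of the homogeneous system has $\Delta x\Delta s=xs(\pi^2-\nu^2)\le-\frac34xs\nu^2$, so it vanishes by (2). The solution depends continuously on $\varsigma$. By Brouwer's theorem, the map that sends $\varsigma$ to the projection of $\varsigma+\nu$ onto $[-1,1]^n$ has a fixed point. At this point $\varsigma\nu=|\nu|$, so there is a direction $h$ with
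$$\pi=\beta+\chi|\nu|.$$

For $i\in I$ we have $\rho_i=\rho_i'\le1/2$ and $-f_i\ge1/(2\rho_i)$. With $S=\sum_{i\in I}|\nu_i|/\sqrt{\rho_i}$, this and (6) give
$$-f^T\pi\ge G^2+S/4,\qquad\|\pi/\rho\|\le\|\beta\|+\|\beta f\|+S/2\le2G^2+S/2.$$
Next, $\pi_i^2-\nu_i^2\le2\beta_i^2$ for all $i$, and $\pi_i=\beta_i$ for $i\notin I$. Writing $w=xs$, so that $\omega^2\le w\le9\omega^2$, we get from (2)
$$\sum_{i\notin I}w_i\nu_i^2\le(1+2K)\sum_iw_i\beta_i^2\le27K\omega_{\min}^2G^2.$$
Thus $\sum_{i\notin I}\nu_i^2/\rho_i'\le54KG^2\le64G^4$, and
$$\|h\|_r\le(2G^2+S/2)+S+8G^2\le-10f^T\pi.$$
The step chosen by the routine therefore has $f^T\pi\le-1/5000$. It keeps $y$ positive, since $|\pi_i|+|\nu_i|<1$. By (7), it lowers $\Psi$ by at least $10^{-4}$.

It follows that the number of steps is at most $10^4$ times the number of target updates. The targets become equal after $O(\theta^{-1}\log\sigma(y))$ updates, and $O(\theta^{-1}\log(9ng(y)/\bar g))$ further updates end the routine. Since $\sigma(y)\ge n$, this gives the stated count. The claims on the output follow from $\omega^2<xs<9\omega^2$. □

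We now turn to the recursion. If $d>0$ and $\max_id_i/\min_id_i\le2^\Delta$, then the definition of $T_t$ gives
$$T_t(du)\subseteq T_{t+\Delta}(u)\qquad\text{for all }t\ge0. \tag{8}$$
In particular, if $u$ is a $(t,a)$-witness and $16t'+\Delta\le16t$, then $du$ is a $(t',a)$-witness.

The following lemma shows that a pass either shrinks a witness in $V$ or locates most of its mass, and that it preserves the norms of witnesses in $V^\perp$.

**Lemma 3.** *PASS$(V,t,a,b)$ makes at most $32\cdot96^2$ calls of LABEL. If these calls return correct sets, then the output $(d,Q)$ has the following properties.*

(a) *For every $(t/2,b)$-witness $v\in V^\perp$, we have $\|v/d\|_\infty=\|v\|_\infty$ and $T_{t/2}(v)\subseteq T_{t/2}(v/d)$.*

(b) *For every $(t/2,a)$-witness $u\in V$, either $\|du\|_\infty<2^{-2t}\|u\|_\infty$, or there is a set $H\subseteq T_{8t}(u)$ with $a(H)>7/8$ and $H\setminus Q\subseteq T_{t/2}(du)$.*

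**Proof.** Each $d_i$ changes at most 96 times and stays in $[2^{-3t},1]$. So the values $\Phi(Q)$ of all blocks add up to at most $96\Phi$. Every block but the last has $\Phi(Q)>\Phi/32$. Hence there are at most $32\cdot96$ blocks.

(a) By (8), in every round $v/d$ is a $(t',b)$-witness in $(dV)^\perp$. Its components in $T_{t'}(v/d)$ are therefore not changed. The others are multiplied by at most $2^{t'}$ and stay below $\|v/d\|_\infty$ in absolute value. So the norm is constant, while no absolute value decreases. Both claims follow.

(b) Consider the last block. At the start of each round let $H=T_{16t'}(du)=T_{t/2}(du)$, with the current $d$. By (8), $H\subseteq T_{8t}(u)$.

Suppose that $a(H)>7/8$ in some round of the block. The components of $du$ in $H\setminus Q$ do not change afterwards, and $\|du\|_\infty$ does not increase. This gives the second alternative.

Otherwise $du$ is a $(t',\frac87a)$-witness in all 96 rounds, so $T_{t'}(du)\subseteq B$ in each of them. Assume that $\|du\|_\infty\ge2^{-2t}\|u\|_\infty$ at the end, and hence throughout. Then every $i\in T_{t'}(du)$ has $d_i\ge2^{-2t-t'}>2^{-3t}$, so $d_i$ is lowered. Each round thus divides $\|du\|_\infty$ by $2^{t'}$, and the block divides it by $2^{3t}$. This contradicts the assumption. □

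Two passes and one call at half the scale are enough to justify the new masses.

**Lemma 4.** *For every scale $t$, LABEL$(V,t,a,b)$ terminates and returns a correct set. Apart from the call in step 4, it makes fewer than $6\cdot10^5$ recursive calls, directly or through PASS. Each of these has a scale at most $t$ and a value of $\Phi$ at most $7/8$ of the current one.*

**Proof.** The number of calls follows from Lemma 3. The calls inside the passes multiply $\Phi$ by $7/8$, and $t/32$ is a scale because $t\ge32t_0$ in step 3. In step 5 we have $a_i'b_i'=2a_ib_i$ outside $Q\cup Q'$, and $a_i'b_i'\ge a_ib_i/4$ on $Q\cup Q'$. The new value of $\Phi$ is therefore at most
$$\tfrac12\Phi+4\big(\Phi(Q)+\Phi(Q')\big)\le\tfrac34\Phi.$$
Step 4 keeps $\Phi$ and halves $t$. So the recursion is finite, and we may prove correctness by induction.

If $\Phi<1$, then $a_ib_i>1$ for all $i$. An index in $T_t(u)$, for a witness $u\in V$, has $a_i\le1$. An index in $T_t(v)$, for a witness $v\in V^\perp$, has $b_i\le1$ and hence $a_i>1$. So step 1 is correct. Step 2 is correct by Lemma 1(a).

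In the remaining case, first let $u\in V$ be a $(t,a)$-witness. By (8), the vectors $u$, $du$ and $du/d'$ are $(t/2,a)$-witnesses. Lemma 3(a) for the second pass gives
$$\|du/d'\|_\infty=\|du\|_\infty\le\|u\|_\infty,\qquad T_{t/2}(du)\subseteq T_{t/2}(du/d').$$
The first relation implies $T_t(u)\cap E'=\emptyset$. The second, with the correctness of step 4, implies $T_{t/2}(du)\subseteq B$.

Now apply Lemma 3(b) to the first pass. If $\|du\|_\infty<2^{-2t}\|u\|_\infty$, then $T_t(u)\subseteq E$. Otherwise there is $H\subseteq T_{16t}(u)$ with $a(H)>7/8$ and $H\subseteq B\cup Q$. Then
$$a'(T_{16t}(u))\le\tfrac12a(H)+4a(T_{16t}(u)\setminus H)\le\tfrac12+4\cdot\tfrac18=1.$$
So $u$ is a $(t,a')$-witness and $T_t(u)\subseteq B'$. In both cases $T_t(u)$ lies in the returned set.

Next let $v\in V^\perp$ be a $(t,b)$-witness. Then $v$, $v/d$ and $d'v/d$ are $(t/2,b)$-witnesses. Lemma 3(a) for the first pass gives $\|v/d\|_\infty=\|v\|_\infty$, so $T_t(v)\cap E=\emptyset$.

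Apply Lemma 3(b) to $v/d$ in the second pass. In the first alternative $\|d'v/d\|_\infty<2^{-2t}\|v\|_\infty$, so $T_t(v)\subseteq E'$. In the second there is $H\subseteq T_{8t}(v/d)\subseteq T_{16t}(v)$ with $b(H)>7/8$ and $H\setminus Q'\subseteq T_{t/2}(d'v/d)\subseteq B^c$. As above, $v$ is then a $(t,b')$-witness, so $T_t(v)\cap B'=\emptyset$. In both cases $T_t(v)$ is disjoint from the returned set. □

Only one recursive call fails to reduce $\Phi$, and this keeps the recursion small.

**Lemma 5.** *LABEL$(V,t,e/m,e/m)$ generates at most $(2+\log t/\log n)^{O(\log n)}$ calls and iterations.*

**Proof.** Let $N(p,l)$ be the largest number of leaves in the recursion tree of a call with $(7/8)^p\Phi<1$ and scale at most $2^lt_0$. Then $N(0,l)=N(p,0)=1$, and Lemma 4 gives
$$N(p,l)\le6\cdot10^5N(p-1,l)+N(p,l-1).$$
By induction,
$$N(p,l)\le(6\cdot10^5)^p\binom{p+l}p\le\Big(2\cdot10^6\Big(1+\frac lp\Big)\Big)^p.$$
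In our case $\Phi=m^3$, so we can take $\log n\le p=O(\log n)$ and $l\le\log t$. The tree has at most twice as many nodes as leaves, and a leaf takes $O(\sqrt n\log n)$ iterations by Lemma 1. Factors polynomial in $n$ and $\log t$ are absorbed in the stated bound. □

The next lemma shows that BOX finds, up to the factor $\Theta$, the largest feasible point below $z$.

**Lemma 6.** *Let $y\in\mathcal F^0$ and $z>0$. BOX$(y,z)$ reports failure only if no point of $\mathcal F$ lies below $z$. If it returns a point $\hat y$, then $\hat y\in\mathcal F^0$, $\hat y\le\Theta z$, and*
$$\hat y\ge\alpha y'/\Theta\qquad\text{whenever }y'\in\mathcal F,\ 0<\alpha\le1\text{ and }\alpha y'\le z.$$
*It takes at most $(2+\log\bar t/\log n)^{O(\log n)}$ iterations, where $\bar t$ is its initial scale.*

**Proof.** We start with two observations.

First, a vector $u\in V_0$ with $0\le u\le c$ keeps this property when $c$ is lowered. Indeed, if $u\neq0$, then $u/c$ is a $(t,e/m)$-witness. So $u_i/c_i<2^{-t}$ for all $i\in B^c$.

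Second, if $B^c=\emptyset$, then some $u\in V_0$ satisfies $2^{-17t}c\le u\le c$. If not, the subspace $c^{-1}V_0$ misses the cube $[2^{-17t},1]^m$. By separation, some $v\in(c^{-1}V_0)^\perp$ has a positive inner product with every point of the cube. This means
$$\sum_i(-v_i)_+<2^{-17t}\sum_i(v_i)_+\le2^{-16t}\|v\|_\infty.$$
So $v$ is a $(t,e/m)$-witness, and the nonempty set $T_t(v)$ lies in $B^c$, a contradiction.

Whenever the routine begins a scale $t$, there is thus a vector $u\in V_0$ with $2^{-34t}c\le u\le c$. For the initial scale we can take $u=2^{-t}(y,1)$. By the first observation, each $c_i$ is lowered at most 34 times at this scale. So each scale needs at most $34m+1$ calls of LABEL, and Lemma 5 gives the iteration bound.

In step 4, the second observation and Lemma 1(b) show that $(\tilde y,\tau)\in V_0$ and
$$c/\Theta\le(\tilde y,\tau)\le c\le(z,1).$$
Let $y'$ and $\alpha$ be as in the statement. By the first observation $\alpha(y',1)\le c$, so $(\tilde y,\tau)\ge\alpha(y',1)/\Theta$. If $\alpha=1$ is possible, then $\tau\ge1/\Theta$ and there is no failure. The bounds on $\hat y=\tilde y/\tau$ follow from $1/\Theta\le\tau\le1$. □

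We now use (2) to compare feasible points. Let $y,y'\in\mathcal F$, $w=xs$ and $w'=x's'$. The arithmetic-geometric mean inequality gives
$$(x_i-x_i')(s_i-s_i')=w_i+w_i'-(x_is_i'+x_i's_i)\le\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2.$$
Applying (2) to $x-x'$, we obtain
$$x_is_i'+x_i's_i\le w_i+w_i'+K\big\|\sqrt w-\sqrt{w'}\big\|^2. \tag{9}$$
If $y\in\mathcal F^0$ and $g(y')\le g(y)$, it follows that
$$y_k'\le4Kg(y)/y_{\bar k}\le4K\sigma(y)\,y_k\qquad\text{for all }k. \tag{10}$$

One call of BALANCE roughly halves the logarithm of the spread.

**Lemma 7.** *For $y\in\mathcal F^0$, BALANCE$(y)$ returns a point $\hat y$ with*
$$g(\hat y)\le R\,g(y),\qquad\sigma(\hat y)/R^4\le\sqrt{\sigma(y)/R^4}.$$
*The vector $z$ that it uses satisfies $y\le z\le4\sqrt{\sigma(y)}\,y$.*

**Proof.** Put $\beta=\sqrt{g(y)\ell(y)}$ and $w=xs$. By (5), there is $y'\in\mathcal F^0$ with products $w_i'=\max\{w_i,\beta/(nK)\}$. The right side of (9) is then at most $2w_i+2\beta$, so $y'\le z$. By Lemma 6 there is no failure, and $y'/\Theta\le\hat y\le\Theta z$.

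For the pair with product $w_i$ we have
$$z_kz_{\bar k}=4(w_i+\beta)^2/w_i\le8w_i+8\beta^2/w_i\le16g(y).$$
Hence $g(\hat y)\le16n\Theta^2g(y)\le Rg(y)$. Also $\ell(\hat y)\ge\beta/(nK\Theta^2)\ge\beta/R$. Thus $\sigma(\hat y)\le R^2\sqrt{\sigma(y)}$, as claimed. The bounds on $z$ follow from $z_k/y_k=2(1+\beta/w_i)$. □

The following lemma gives the effect of one call of REDUCE.

**Lemma 8.** *If $y\in\mathcal F^0$ and $\sigma(y)\le R^5$, then REDUCE$_j(y)$ returns a point of $\mathcal F^0$ with spread at most $R^5$ and gap at most $R^{-2^j}g(y)$. Every call of BOX in its step 3, including those made by BALANCE, has initial scale $O(2^j\log R)$.*

**Proof.** For $j=0$ use Lemma 2. Let $j\ge1$ and $\lambda=2^j$. The vector $z$ of step 2 satisfies
$$\eta y\le z\le R^6y,\qquad z_kz_{\bar k}=4K\eta\,g(y).$$
If BOX reports failure, the claim follows by induction on $j$.

Otherwise Lemma 6 gives $\eta y/\Theta\le\hat y\le\Theta z$. Hence $g(\hat y)\le R\eta\,g(y)$ and $\ell(\hat y)\ge\eta^2\ell(y)/R$, so
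$$\sigma(\hat y)/R^4\le R^{4\lambda+3}\le R^{2^{j+3}}.$$
By Lemma 7, the $j+3$ calls of BALANCE bring the spread down to at most $R^5$. The gap is then at most $R^{j+4-4\lambda}g(y)\le R^{-\lambda}g(y)$. The bound on the scales follows from the bounds on $z$ above and in Lemma 7. □

The recursion in REDUCE appears to branch 45 times at every level. The last lemma shows that it does so only rarely.

**Lemma 9.** *For each $j\ge1$, step 4 of REDUCE$_j$ is executed at most $n$ times in the whole run of the algorithm.*

**Proof.** Fix a solution $y^*$ of (1) and put $\lambda=2^j\ge2$. By Lemma 8, the inputs of the calls of REDUCE, taken in order of time, have spread at most $R^5$ and nonincreasing gaps.

Suppose that step 4 is executed with input $y$. By Lemma 6, some index $k$ has $y_k^*>z_k$. By (10), this index is not in $U_j$. Hence $y_k^*>R^{-4\lambda}y_k$. We *charge* this execution to $k$.

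We claim that the rebuilt set $U_j$ contains every index charged so far at level $j$. Let $k$ be such an index, charged at an input $y^\circ$ with $g(y^\circ)\ge g(y)$. Using (10) twice, with $4K\le R$, we get
$$y_k\le R^6y_k^\circ<R^{6+4\lambda}y_k^*\le R^{12+4\lambda}y_k^+.$$
So $y_k^+/y_k>R^{-10\lambda}$. On the other hand, Lemma 8 gives
$$\frac{y_k^+}{y_k}\cdot\frac{y_{\bar k}^+}{y_{\bar k}}\le\frac{g(y^+)}{\ell(y)}\le R^{5-45\lambda/2}\le R^{-20\lambda}.$$
Thus $k$ has the strictly larger ratio in its pair, which proves the claim.

A newly charged index lies outside $U_j$, so no index is charged twice at level $j$. All charged indices belong to the support of $y^*$, which has at most $n$ elements. □

We can now bound the total number of iterations.

**Theorem 1.** *Let $n\ge2$ and let $M$ be a $P_*(\kappa)$-matrix. Given $\kappa$, a strictly feasible pair $(x^0,s^0)$ and $0<\epsilon<(x^0)^Ts^0$, define $L$ by (3). In exact real arithmetic, the algorithm returns a strictly feasible pair with $x^Ts\le\epsilon$ after at most*
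$$C\,n^{3/2}\sqrt{1+\kappa}\,\log(n(1+\kappa))+\Big(2+\frac{\log L}{\log n}\Big)^{C\log n}$$
*iterations, where $C\ge1$ is an absolute constant. The total number of arithmetic operations, comparisons and square roots is $O(n^3)$ times this bound.*

**Proof.** Write $\sigma(y^0)=R^X$. The initial loop is entered only if $X>5$. By Lemma 7 it then makes at most $\lceil\log(X-4)\rceil\le X$ calls of BALANCE. These are $O(\log 2L)$ calls, each with initial scale $O(L)$, and together they multiply the gap by at most $\sigma(y^0)$. So $g(y)/\epsilon\le2^L$ after the loop. By Lemma 8 and the choice of $J$, the output is strictly feasible and has gap at most $\epsilon$.

Level $J$ is called once. By Lemma 9, every lower level is called at most $45n$ times. By Lemma 2, the calls at level 0 take
$$O\big(n\sqrt{nK}\log R\big)$$
iterations in total. This is the first term.

If $J\ge1$, then $2^{J-1}\log R<L$, so $J=O(\log2L)$. The levels $1,\dots,J$ make $O(nJ^2)$ calls of BOX. By Lemma 8, each has initial scale $O(L)$. Lemma 6, applied to these calls and to those of the initial loop, gives the second term.

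An iteration costs $O(n^3)$ operations. Every subspace that occurs is a diagonal scaling of $V_0$ or $V_0^\perp$. Hence each call of LABEL and each target update needs only $O(n)$ further operations, and the numbers of these obey the same bound. The powers $2^t$ and $R^{2^j}$ are computed by repeated squaring. □

**Corollary 1.** *Under the assumptions of Theorem 1, for every $\gamma\in(0,1]$ the number of iterations is at most*
$$C\,n^{3/2}\sqrt{1+\kappa}\,\log(n(1+\kappa))+n^{C\log(2C/\gamma)}L^\gamma.$$

**Proof.** Put $\alpha=\gamma/C\le1$ and $X=\log L/\log n\ge0$. Then
$$2+X\le\frac2\alpha\Big(1+\frac{\alpha X}2\Big)\le\frac2\alpha\,2^{\alpha X}.$$
Raise this inequality to the power $C\log n$. □

## 4. Conclusions and remarks

Given $\kappa$ and a strictly feasible starting point, the linear dependence on $\log(1/\epsilon)$ in the iteration bounds of [9, 12] can be replaced by any fixed positive power, with polynomial dependence on $n$. The term that contains $\kappa$ does not depend on the accuracy. For $\kappa=0$ the result covers monotone LCPs, and hence linear and convex quadratic problems written in the form (1) with a strictly feasible point.

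The result is theoretical, and we report no numerical experiments. The constants in Lemma 5 lead to an exponent of $n$ in the hundreds, so the gain appears only at very high accuracy. For moderate accuracy one should call FOLLOW$(y^0,\epsilon)$, which takes $O(\sqrt{n(1+\kappa)}\,L)$ iterations by Lemma 2. Arithmetic operations are counted at unit cost, and we make no claim about bit complexity.

Two questions remain open. One is how far the exponent of $n$ can be reduced. The other is whether the dependence on $\log L$ can be removed, so that the number of iterations is quasi-polynomial in $n$ and independent of the accuracy.
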